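# The Price of Late Arrivals: Minimax Approximate-Regret Exponents for Multi-UAV Offloading with Reward-Only Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** Decentralized offloading schemes for unmanned aerial vehicles (UAVs), such as DELOFF, measure regret against half of the optimal utility and give logarithmic bounds for a fixed swarm. This paper determines what can be guaranteed when UAVs join at unknown times and observe only their own rewards, so that a rejected task looks like a lost packet. We study the minimax regret against a fraction α of the optimum, maximized over all times up to $T$, in a fixed network containing a helper terminal that at least $k\ge2$ UAVs may use. If all tasks at an overloaded node fail, this regret is $T^{1/k}$ up to logarithmic factors whenever $1/k<\alpha\le1/(k-1)$. If tasks have equal demands and the excess is dropped at random, the same rate holds strictly between consecutive thresholds $1,\,2/3,\,12/23,\,24/55,\dots$, whose reciprocals are sums of Adams–Bashforth coefficients. For the benchmark $\alpha=1/2$, the rates are $T^{1/3}$ and $T^{1/4}$, and three and four UAVs, respectively, suffice to force them. The lower bounds hold even if all mean utilities are public. The upper bounds use UAV indices, a common clock, and known demands and capacities, and their constants depend on the network.

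**Keywords:** unmanned aerial vehicle; computation offloading; multi-arm bandit; approximate regret; lower bound

## 1. Introduction

UAVs with limited batteries and processors can send tasks to edge servers and nearby helper terminals. The utility of each link is initially unknown and the nodes have limited capacity, so the UAVs face a multi-player bandit problem built on a generalized assignment problem.

Zhu et al. [1] proposed DELOFF for this setting. They compare it with half of the optimal utility and state an $O(\log T)$ regret bound. They also emphasize that the swarm can grow freely and that its members need not know about one another. Three issues separate the bound from this goal:

(a) **Swarm growth.** The analysis concerns UAVs that all start together.

(b) **Lossy links.** A zero reward may come from an overloaded node or from a lost packet.

(c) **Control information.** The exploration length uses a known reward gap, and the assignment stage relies on reports that the nodes collect and resolve.

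We ask how far the guarantee can be extended to a growing swarm that has only reward feedback. Let $\mathcal R^*_\alpha(T)$ be the minimax regret against a fraction α of the optimum, maximized over times up to $T$. We consider two overload rules. Under the *failure rule*, all tasks at an overloaded node fail. Under the *dropping rule*, demands are equal and the excess is discarded at random. Each rule has thresholds $1=\alpha_1>\alpha_2>\cdots$ tending to zero. Our contributions are as follows.

- If $\alpha>\alpha_k$ and $k$ UAVs may use one helper terminal, then $\mathcal R^*_\alpha(T)=\Omega(T^{1/k})$ (Theorem 1). Only the arrival times need to be hidden. A central scheduler would have no regret on these instances.
- Under the failure rule, $\mathcal R^*_\alpha(T)=O(T^{1/k}\ln^9T)$ for $\alpha\le\alpha_{k-1}$, in every known network (Theorem 2). This includes the endpoint, which is where the benchmark of DELOFF lies.
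- Under the dropping rule, $\mathcal R^*_\alpha(T)=O(T^{1/k}\ln^2T)$ for $\alpha<\alpha_{k-1}$, in every known network with equal demands (Theorem 3).

**Table 1.** Minimax regret, up to logarithmic factors, when at least $k$ UAVs may use one terminal.

| $k$ | Regret | Failure rule | Dropping rule |
|---|---|---|---|
| 2 | $T^{1/2}$ | $1/2<\alpha\le1$ | $2/3<\alpha<1$ |
| 3 | $T^{1/3}$ | $1/3<\alpha\le1/2$ | $12/23<\alpha<2/3$ |
| 4 | $T^{1/4}$ | $1/4<\alpha\le1/3$ | $24/55<\alpha<12/23$ |

The obstruction is easy to describe. A UAV whose link succeeds with probability $u$ sees only zeros for about $1/u$ slots at a time. While it is the best UAV present, it must use a share α of the terminal. It keeps using that share for a while after a much better UAV arrives, because it cannot notice the arrival. Each newcomer must claim a share too, and the $k$-th finds too little left.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 proves the lower bound and Section 5 the upper bounds. Section 6 compares the results with DELOFF, and Section 7 concludes.

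## 2. Related Work

The half-optimal benchmark in [1] appears earlier in Wang et al. [2], and comes from the knapsack-based approximation of Cohen et al. [3]. Wang et al. also study random dropping and user entry. However, entries are announced through the servers, and their bound restricts the time of the last entry. Regret against a fraction of the optimum is standard in combinatorial bandits [4].

Multi-player bandits are surveyed in [5]. Boursier and Perchet [6] showed how to send bits by deliberate collisions. They also obtained gap-dependent logarithmic regret with late arrivals and no collision sensing, for means common to all players. For a fixed population, reward-only feedback is treated in [7,8], and player-dependent means with collision sensing in [9,10]. Arrivals and departures with collision sensing and common means are treated in [11,12]. Arroues-Paykin et al. [13] give approximation oracles for randomly activated players.

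The known lower bounds concern exact regret. They are inherited from centralized learning [5], or they assume that players cannot signal at all [14]. For adversarial rewards without collision information, Bubeck et al. [15] conjectured an exponent larger than $1/2$, and Gan [16] recently refuted this. We know of no earlier lower bound in these models that is polynomial in $T$ for $\alpha<1$.

Our algorithms borrow signaling by overload from [6] and infrequently updated optimistic indices from [10]. The observation that slow communication is cheap when rewards are small appears in [16]. Nested time scales are used algorithmically in [15], and Section 5.4 uses the shifting technique of [17].

## 3. System Model and Problem Formulation

### 3.1. System Model

There are $H$ UAVs, a set of nodes, and a set $E$ of permitted pairs $e=(h,s)$, such as those that survive pre-screening. UAV $h$ *owns* the pair $(h,s)$. In each slot, a UAV requests one of its pairs or stays idle.

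A server is *overloaded* when the total demand of its requests exceeds its capacity. A *helper terminal* is overloaded by any two requests, as in constraint $C_4$ of [1]. Local computing is a node available to one UAV. No single permitted request overloads a node.

An *allocation* is a set of pairs, at most one per UAV, that overloads no node. A *circuit* is a minimal set of pairs that overloads a node.

Each pair has draws $X_e(t)\in[0,1]$ with mean $u_e$. They are independent over pairs and slots and identically distributed over slots. A UAV receives $X_e(t)$ if its request $e$ is served, and zero otherwise. It observes nothing else.

Each UAV has an arrival slot in $\{1,2,\dots,\infty\}$, fixed in advance and unknown to the others. It is idle before that slot and stays afterwards. Every UAV knows its index, the slot number and the network, meaning $H$, $E$, the demands and the capacities. Shared randomness is allowed, although our algorithms do not use it.

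### 3.2. Overload Rules and Sharing Thresholds

A node that is not overloaded serves all its requests. Otherwise, one of two rules applies.

(1) **Failure rule.** No request is served. This is the usual collision model, and it matches the convention in [1] that a violated constraint is a task failure.

(2) **Dropping rule [2].** Demands are equal, so node $s$ has room for some number $m_s$ of tasks. It serves $m_s$ requests chosen uniformly at random, afresh in each slot.

Let $p(r)$ be the probability that a given request is served at a terminal with $r$ requests. Under the failure rule, $p(r)=\mathbf 1\{r=1\}$, and we set $\gamma_j=1$ for all $j\ge0$. Under the dropping rule, $p(r)=1/r$, and we set $\gamma_0=1$ and

$$\gamma_j=\int_0^1\frac{x(x+1)\cdots(x+j-1)}{j!}\,dx\qquad(j\ge1).$$

These are the Adams–Bashforth coefficients $1,\frac12,\frac5{12},\frac38,\dots$. For either rule, define

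$$\alpha_k=\frac1{\gamma_0+\cdots+\gamma_{k-1}}.$$

The thresholds tend to zero because $\gamma_j\ge1/(2j)$ for $j\ge1$.

**Lemma 1.** *The $\gamma_j$ are positive, rational and nonincreasing, and*

$$\sum_{r=1}^n p(r)\gamma_{n-r}=1\qquad(n\ge1).\tag{1}$$

*Moreover, every $U\subseteq\{1,\dots,k\}$ satisfies*

$$\sum_{i\in U}\gamma_{k-i}\,p\big(|U\cap\{1,\dots,i\}|\big)\le1.\tag{2}$$

**Proof.** The first assertions are immediate under the failure rule. Under the dropping rule, the integrands are positive polynomials with rational coefficients, and passing from $j$ to $j+1$ multiplies the integrand by $(x+j)/(j+1)\le1$. For $0<z<1$,

$$\sum_{j\ge0}\gamma_jz^j=\int_0^1(1-z)^{-x}dx=\frac{z}{-(1-z)\ln(1-z)}.$$

Multiplying by $\sum_{r\ge1}z^r/r=-\ln(1-z)$ gives $z/(1-z)$, which proves (1).

If $U=\{i_1<\cdots<i_n\}$, then $k-i_r\ge n-r$. Hence $\gamma_{k-i_r}\le\gamma_{n-r}$, and (2) follows from (1). □

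### 3.3. Problem Formulation

Write $u(A)=\sum_{e\in A}u_e$, and similarly for other weights. Let $V(t)$ be the largest $u(A)$ over allocations of the UAVs that have arrived by slot $t$. For $0<\alpha\le1$, define

$$\mathcal R_\alpha(t)=\alpha\sum_{t'\le t}V(t')-\mathbb E[\text{total reward in slots }1,\dots,t],$$

$$\mathcal R^*_\alpha(T)=\inf_{\text{policy}}\ \sup_{\text{reward laws, arrivals}}\ \max_{t\le T}\mathcal R_\alpha(t).$$

For $\alpha=1/2$ and a fixed swarm, $\mathcal R_\alpha$ is the regret in Equation (31) of [1].

The maximum over $t$ reflects that DELOFF is not told when it will be evaluated. Any guarantee $\mathcal R_\alpha(t)\le f(t)$ for all $t$, with $f$ nondecreasing, gives $\mathcal R^*_\alpha(T)\le f(T)$. Conversely, restarting our algorithms at powers of two gives guarantees of this form with the same rates. We make no lower-bound claim about regret at a single deadline announced in advance.

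Constants in $O(\cdot)$ may depend on the network, $k$ and α. They do not depend on the reward laws or the arrival times.

We use Hoeffding's inequality and the following Chernoff bounds [18]. Let $Z$ be a sum of independent $[0,1]$ variables, with mean μ. For $0<\delta\le1$,

$$\Pr(Z\le(1-\delta)\mu)\le e^{-\delta^2\mu/2},\qquad \Pr(Z\ge(1+\delta)\mu)\le e^{-\delta^2\mu/3}.$$

Also, $\Pr(Z\ge z)$ is at most $e^{-z/6}$ for $z\ge2\mu$, and at most $2^{-z}$ for $z\ge6\mu$.

## 4. Regret Lower Bound under Late Arrivals

**Theorem 1.** *Suppose that $k\ge2$ UAVs may use one helper terminal. Under either rule, let $\varepsilon=\alpha-\alpha_k>0$ and $a=\lceil8/\varepsilon\rceil$. Then*

$$\mathcal R^*_\alpha(T)\ge\frac{\varepsilon^2}{8k}\left\lfloor T^{1/k}a^{-(k-1)/2}\right\rfloor.$$

*The bound holds for Bernoulli rewards with publicly known means. It also holds if a UAV is told the entire past of the system in every slot in which its draw at the terminal equals 1.*

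**Proof.** Let $B$ be the integer part in the statement. We may assume $B\ge1$. Put

$$\eta=\frac{\varepsilon}{2k},\qquad B_i=Ba^{i-1},\qquad L_i=B_i\cdots B_k,\qquad L_{k+1}=1.$$

Then $L_1\le T$. Number the $k$ UAVs, and give UAV $i$ Bernoulli draws at the terminal with mean $u_i=\eta/L_{i+1}$. These means increase with $i$, and

$$u_iL_{i+1}=\eta,\qquad u_iL_i=\eta B_i.\tag{3}$$

All other means are zero, and no other UAV arrives.

*Arrival times.* Let $W_1=\{1,\dots,L_1\}$. Split $W_i$ into $B_i$ consecutive intervals of length $L_{i+1}$, and choose one uniformly as $W_{i+1}$. The last interval $W_{k+1}$ is a single slot $t^*$.

In *world* $i$, each UAV $j\le i$ arrives at the first slot of $W_j$, and the others never arrive. Fix a policy and run all $k$ worlds with the same draws, policy randomness and dropping randomness.

Let $\sigma_i$ be the probability that UAV $i$ is served at the terminal at $t^*$ in world $i$. Given $W_1,\dots,W_i$, the slot $t^*$ is uniform in $W_i$ and independent of world $i$. Thus the expected reward of UAV $i$ during $W_i$ in that world is $u_iL_i\sigma_i$.

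*Some share is too small.* Let $\mathcal E$ be the event that, for every $j<k$, all draws of UAV $j$ in $W_{j+1}$ are zero. By (3), $\Pr(\mathcal E^c)\le(k-1)\eta$.

For $j<i$, worlds $j$ and $i$ coincide before $W_{j+1}$. On $\mathcal E$, UAV $j$ receives only zeros and no side information during $W_{j+1}$, in both worlds. By induction over the slots, it acts identically in them throughout $W_{j+1}$, and in particular at $t^*$.

Let $U$ be the set of $j$ such that UAV $j$ requests the terminal at $t^*$ in world $j$. On $\mathcal E$, the requesters at $t^*$ in world $i$ are exactly $U\cap\{1,\dots,i\}$. Therefore,

$$\sigma_i\le\mathbb E\big[\mathbf 1\{i\in U\}\,p(|U\cap\{1,\dots,i\}|)\big]+(k-1)\eta.$$

Average these inequalities with the weights $\alpha_k\gamma_{k-i}$, which sum to one. By (2), some $i$ has

$$\sigma_i\le\alpha_k+(k-1)\eta\le\alpha-\varepsilon/2.$$

*Earlier surplus does not compensate.* Evaluate world $i$ at the last slot of $W_i$. The benchmark is at least $\alpha u_iL_i$. Each UAV $j<i$ has been present for at most $L_j$ slots, so it has earned at most $\eta B_j$ in expectation. Also, $\sum_{j<i}B_j\le2B_i/a\le\varepsilon B_i/4$. The regret, averaged over the intervals, is thus at least

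$$\eta B_i(\alpha-\sigma_i)-\eta\sum_{j<i}B_j\ge\frac{\eta\varepsilon B_i}{4}\ge\frac{\varepsilon^2B}{8k}.$$

Some fixed choice of intervals attains this average. □

## 5. Decentralized Bandit Learning Solutions

We first obtain square-root regret for $\alpha=1$ under the failure rule. We then run that algorithm at several time scales, and finally treat the dropping rule.

### 5.1. An Algorithm for the Exact Benchmark

Given a horizon $n\ge2$, put $J=\lceil\frac12\log_2n\rceil$ and $\Lambda=\lceil48\ln n\rceil$. There are rounds $b=1,\dots,2^J$, each consisting of a *meeting* followed by a *block*.

The *order* of meeting $b$ is the largest $j$ such that $2^j$ divides $b$. A meeting of order $j$ consists of windows of $\Lambda2^j$ slots. A block is one window of $\Lambda2^J$ slots. A UAV *joins* at the first round beginning at or after its arrival, and it makes only the requests prescribed below.

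UAV $h$ keeps a table $D_h$ with one entry per pair, initially zero. Entries are multiples of $2^{-J}$ in $[0,4]$, written with $J+3$ bits. The owner's entry for $e$ is the *index* $w_e$. To *merge* a received table, a UAV keeps the smallest nonzero value of each entry, if there is one.

Let $\pi(D)$ be an allocation of maximum $D$-weight among those using only nonzero entries, with a fixed tie-breaking rule. Put $\delta_y=(y2^J)^{-1/2}$.

**Algorithm 1** (one round, with a meeting of order $j$)

1. **Probe.** Each pair $e$ is requested alone for one window. If it is unregistered and its total reward is $Z\ge\Lambda$, its owner *registers* it. Its *level* $\ell_e$ is the least integer $\ell\ge0$ with $Z\ge\Lambda2^{j-\ell}$, and $w_e$ is set to $2^{2-\ell_e}$.

2. **Exchange.** For each circuit $Q$ and each ordered pair of distinct members $e,f\in Q$, use one window per table bit. The pairs in $Q\setminus\{e\}$ are requested throughout. The owner of $e$ requests it exactly when the corresponding bit of its table is 1. If $f$ is registered and $\ell_f\le j$, its owner reads 1 from a window without reward and 0 otherwise. It then merges the table it has read.

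3. **Block.** The *plan* of UAV $h$ is its own pair in $\pi(D_h)$, if any. It requests its plan $e$ throughout the block, unless $e$ is paused.
   - If the requests yield no reward, it *pauses* $e$ until the next meeting of order at least $\ell_e$.
   - If they yield reward, the block is *successful* for $e$. When the number $y$ of successful blocks reaches a power of two, the owner computes their per-slot average reward plus $\delta_y$, rounded up to a multiple of $2^{-J}$. It replaces $w_e$ by this value if the value is smaller.

A pair with a small mean listens rarely, so its owner's table can stay out of date for a long time. The pause prevents that owner from repeatedly disrupting the others.

### 5.2. Regret Analysis

**Proposition 1.** *Under the failure rule, in every network, Algorithm 1 has $\mathcal R_1(n)=O(\sqrt n\ln^3n)$.*

**Proof.** For $\alpha=1$, each slot has nonnegative expected regret. We may therefore analyze the complete schedule, which has at least $\Lambda4^J\ge n$ slots.

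*Concentration.* For a pair and a window, let $Z$ be the sum of the draws and $\mu=\mathbb EZ$. Consider the event on which both of the following hold.

- For every pair and window, $Z<\max\{\Lambda,2\mu\}$, and $Z\ge\mu/2$ whenever $\mu\ge\Lambda/2$.
- For every $e$ and $y$, the average reward in the first $y$ blocks in which $e$ is served is within $\delta_y$ of $u_e$.

Whether a pair is served is determined before the block starts, so Hoeffding's inequality applies to the second condition. There are $O(J2^J)$ windows, and the event fails with probability $O(J2^Jn^{-3})$. Failure contributes $O(1)$ to the regret of the blocks. Assume from now on that the event holds.

At registration, $Z/2<\mu\le2Z$ and $\Lambda2^{j-\ell_e}\le Z<\Lambda2^{j-\ell_e+1}$. Hence

$$2^{-\ell_e-1}\le u_e\le2^{2-\ell_e}.$$

A pair of a joined UAV with $u_e\ge2^{1-j}$ is registered by the end of any meeting of order at least $j$. A registered pair of level at most $j$ earns positive reward in any window of length at least $\Lambda2^j$ in which it is served. In particular, its successful blocks are exactly the blocks in which it is served.

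If all owners in $Q$ have joined, the exchange is read correctly, since $Q$ overloads its node and $Q\setminus\{e\}$ does not. Otherwise there is no overload, and the all-zero table is read. Every nonzero table entry is therefore a current or former index.

For a registered pair, $u_e\le w_e\le2^{2-\ell_e}$. After $y\ge1$ successful blocks,

$$w_e-u_e\le3\sqrt2\,\delta_y\le5\delta_y.\tag{4}$$

Here we used that the last update occurred at a count of at least $y/2$, and that the rounding error is at most $2^{-J}\le\delta_y$.

Call a round *quiet* if nobody joins and no table changes in it. Each entry changes at most $J+2$ times. Thus there are $O(J)$ rounds that are not quiet, and $O(J)$ maximal *stretches* of quiet rounds. Tables and plans are constant during a stretch. If two UAVs read each other's tables during a stretch, the tables are equal, because neither merge changes anything.

In block $b$, let $P_b$ be the set of plans and $S_b\subseteq P_b$ the served pairs. Let $V_b$ be the optimum for the joined UAVs. With $w$ denoting the indices at the start of the block,

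$$V_b-u(S_b)=[V_b-w(P_b)]+w(P_b\setminus S_b)+[w(S_b)-u(S_b)].\tag{5}$$

We sum the three terms separately.

*(i) Out-of-date tables.* Suppose that $b$ is the $x$-th round of a stretch, and put $j=\lfloor\log_2x\rfloor$. The stretch has already contained a meeting of order at least $j$. Call a pair *strong* if it is registered with level at most $j$. Every other pair of a joined UAV has mean at most $2^{1-j}$, and all its table entries are at most $2^{1-j}$.

Link two UAVs if they own members of a circuit consisting of strong pairs. Linked UAVs read each other's tables at that meeting. Hence each connected component $K$ has a common table $D$.

Let $O$ be an optimal allocation, and let $O_K$ be its strong pairs owned in $K$. Combine $O_K$ with the strong pairs of $\pi(D)$ owned outside $K$. A circuit in this set would have all its owners in one component, so it would lie in $O$ or in $\pi(D)$. This is impossible. The set is therefore an allocation with nonzero entries in $D$.

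Comparing it with $\pi(D)$ shows that the plans in $K$ have total index at least $u(O_K)-H2^{1-j}$. Summing over components and including the other pairs of $O$ gives

$$V_b-w(P_b)\le(H^2+H)2^{1-j}\le8H^2/x.$$

Each stretch thus contributes $O(J)$, and each remaining round contributes at most $H$. The first term of (5) sums to $O(J^2)$.

*(ii) Overloads and pauses.* Suppose that a block in a stretch overloads a node. Choose a requested circuit $Q$ and a member $e$ of largest level. This pair is paused.

If its pause ended within the stretch, all owners in $Q$ would read each other's tables at that meeting. They would then have had one common table $D$ throughout the stretch, giving $Q\subseteq\pi(D)$, a contradiction. So $e$ stays paused for the rest of the stretch.

There are at most $H$ plans, so a stretch has at most $H$ overloaded blocks. In total there are $O(J)$ such blocks. A failed block and the resulting pause keep a pair $e$ unserved for at most $2^{\ell_e}$ blocks, at an index of at most $2^{2-\ell_e}$. This costs at most 4. The second term of (5) sums to $O(J)$.

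*(iii) Estimation.* By (4), the third term sums to at most

$$|E|\Big(4+5\sum_{y=1}^{2^J}\delta_y\Big)\le14|E|.$$

The blocks therefore cost $O(J^2\Lambda2^J)$ in expectation. A meeting has $O(J)$ windows, and the numbers $2^j$ sum to at most $(J+1)2^J$ over all meetings. So the meetings cost $O(J^2\Lambda2^J)$ as well. Finally, at most $H$ blocks contain a UAV that has arrived but not joined, and each costs at most $H\Lambda2^J$. □

### 5.3. Matching the Lower Bound under the Failure Rule

Put $q=k-1$ and

$$\rho=\lceil T^{1/k}\rceil,\qquad n_i=\rho^{q-i},\qquad M=\lceil\log_2T\rceil+6,\qquad N=\rho^2\lceil\ln T\rceil^{10}.$$

**Algorithm 2**

1. Divide time into frames of $q$ slots. *Lane* $i$ consists of the $i$-th slot of every frame.
2. Group lane $i$ into *super-slots* of $n_i$ frames. A UAV keeps one action throughout a super-slot. If it collects total reward $Z$, it records $\min\{Z,M\}/M$.
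3. Run Algorithm 1 on these records with horizon $N$, restarting it every $N$ super-slots. A new UAV waits for the next super-slot.

**Theorem 2.** *Under the failure rule, for every network, $k\ge2$ and $\alpha\le1/(k-1)$, Algorithm 2 gives $\mathcal R^*_\alpha(T)=O(T^{1/k}\ln^9T)$.*

**Proof.** It suffices to treat $\alpha=1/q$ and large $T$. Let $Z$ be the sum of $n_i$ draws of $e$, and put $u_e^{(i)}=\mathbb E\min\{Z,M\}/n_i$. Then

$$u_e\le1/n_i\ \Longrightarrow\ u_e^{(i)}\ge u_e-1/T,\tag{6}$$

$$u_e>1/n_i\ \Longrightarrow\ u_e^{(i)}\ge1/(2n_i).\tag{7}$$

For (6), use $\mathbb E(Z-M)^+\le n_i\Pr(Z\ge M)\le n_i2^{-M}$. For (7), the inequality $\min\{Z,1\}\ge1-\prod_t(1-X_e(t))$ gives $\mathbb E\min\{Z,1\}\ge1-1/e$.

Let $V_i(f)$ be the optimum for the means $u^{(i)}$ among UAVs present at the start of frame $f$. Let $\bar V(f)$ be the corresponding optimum for the true means. On any interval $I$ of frames, lane $i$ earns in expectation at least

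$$\sum_{f\in I}V_i(f)-\Delta\Big(3+\frac{|I|}{Nn_i}\Big),\qquad \Delta=O(M\sqrt N\ln^3N)=O(\rho\ln^9T).\tag{8}$$

To see this, note that each run of Algorithm 1 is an instance of our model, and real rewards are at least $M$ times the records. The interval meets at most $2+|I|/(Nn_i)$ runs. Proposition 1 bounds the regret of any part of a run, because each super-slot has nonnegative expected regret. The two end super-slots, and the at most $H$ super-slots with an arrival inside, cost at most $HM$ each. They are absorbed by the remaining Δ.

For large $T$, we have $\Delta\rho/N\le1/4$.

Assign a frame to *phase* $i$ if $i$ is the least index such that every mean present at its start is at most $1/n_i$. This is well defined because $n_q=1$. UAVs never leave, so each phase is an interval.

Fix $t\le T$, and let $I$ be the complete frames of phase $i$ up to $t$. By (6) and (8), lane $i$ earns at least

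$$\sum_{f\in I}\bar V(f)-H-3\Delta-\frac{\Delta|I|}{Nn_i}.$$

If $i=1$, the last term is at most Δ, because $Nn_1\ge\rho^k\ge T$.

If $i\ge2$, the last term is at most $|I|/(4n_{i-1})$. In that case some present pair has mean above $1/n_{i-1}$ throughout $I$. By (7) and (8), lane $i-1$ earns at least

$$\frac{|I|}{2n_{i-1}}-3\Delta-\frac{|I|}{4n_{i-1}},$$

which pays for that term. So the total expected reward in $I$ is at least $\sum_{f\in I}\bar V(f)-H-6\Delta$.

The benchmark for a frame is $\bar V(f)$, except in at most $H$ frames with an arrival. Each of these, and the last partial frame, costs at most $H$. Summing over the $q$ phases gives $\mathcal R_\alpha(t)=O(\Delta)$. □

### 5.4. Matching the Lower Bound under the Dropping Rule

Random dropping lets different time scales overlap, and identity (1) tells us how to overlap them. Let $q=k-1$, $\rho=\lceil T^{1/k}\rceil$ and $\alpha<\alpha_q$. Choose a constant $\delta>0$ with

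$$\delta\le\frac1{10H},\qquad \alpha_q(1-\delta)^6\ge\alpha.$$

Put $\lambda=\delta/H$ and $Y=\lceil|E|/\delta\rceil$. There are $Y$ lanes, each with $q$ *tiers*. Tier $i$ of lane $z\in\{1,\dots,Y\}$ has threshold $\theta_{i,z}=\lambda^z\rho^{i-k}$.

In every frame, each lane has one control slot per tier and $F$ data slots. Of these data slots, $F\alpha_q\gamma_{j-1}$ have *type* $j$, for $j=1,\dots,q$. Choose the constant $F$ so that these counts are integers and $F/(F+q)\ge1-\delta$.

**Algorithm 3.** A tier with threshold θ repeats Steps 1–3, called an *election*, in its control slots. Its windows consist of $\lceil c\ln T/\theta\rceil$ control slots, for a sufficiently large constant $c$. Only UAVs present at the start of an election take part.

1. Probe each pair alone for one window. A pair is a *candidate* if its average reward $\hat u_e$ is at least θ. Its weight is the largest power of $1-\delta$ not exceeding $\hat u_e$. Each UAV starts a new table containing the weights of its own candidates. The all-zero string encodes an empty table.
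2. Perform the exchange step of Algorithm 1 $H$ times, requesting only candidates. The owner of a candidate $f$ reads 1 when its window average is below $(1-\frac1{2H})\hat u_f$, and 0 otherwise.
3. Each UAV computes a maximum-weight allocation of the candidates in its table, with fixed tie-breaking. It *holds* its own pair in that allocation, if any, starting in the next frame and until the next election replaces it.
4. In a data slot of type $j$, a UAV requests the pair that it holds in the highest tier $i\ge j$ of that lane in which it holds one.

**Theorem 3.** *Under the dropping rule, for every network with equal demands, $k\ge2$ and $\alpha<\alpha_{k-1}$, Algorithm 3 gives $\mathcal R^*_\alpha(T)=O(T^{1/k}\ln^2T)$.*

**Proof.** Call lane $z$ *clean* if no mean lies in any interval $[2\lambda\theta_{i,z},2\theta_{i,z})$. For large $T$ we have $\rho\ge\lambda^{-Y}$, and these intervals are disjoint over all $i$ and $z$. Thus at most $|E|\le\delta Y$ lanes are not clean. We count only rewards from clean lanes.

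*Elections.* Requests are constant within a window, and every request in a window is served with probability at least $1/2$. For large enough $c$, the Chernoff bounds show that, with probability at least $1-1/T$, both of the following hold in all tiers of clean lanes.

- Each requested pair with $u_e\ge2\theta$ has a window average within a factor $1\pm\delta$ of its expectation given the requests.
- Each pair with $u_e<2\lambda\theta$ has $\hat u_e<\theta$.

Failure costs at most $H$, so assume both statements. The candidates are then exactly the participating pairs with $u_e\ge2\theta$.

Consider a circuit of candidates at node $s$. It has $m_s+1\le H$ members. The listener's expected reward per slot is $u_f$ for bit 0, and at most $(1-1/H)u_f$ for bit 1. Since $\delta\le1/(10H)$,

$$(1+\delta)\Big(1-\frac1H\Big)<(1-\delta)\Big(1-\frac1{2H}\Big),\qquad (1+\delta)\Big(1-\frac1{2H}\Big)\le1-\delta.$$

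Hence every bit is read correctly. A circuit containing a noncandidate is never fully requested, so it conveys an empty table.

Link UAVs that own members of a circuit of candidates. After Step 2, each UAV knows exactly the candidates of its component. Every circuit of candidates lies in one component. So the pairs held in tier $i$ form a maximum-weight allocation $A_i$ of the candidates.

A table has $O(\ln T)$ bits, so an election lasts $O(\ln^2T/\theta)$ slots.

*Regret.* Divide any prefix of time into at most $H+1$ intervals of constant population. Fix one interval, with optimum $V$ and largest mean $u^*$. Fix a clean lane and write $\theta_i$ for its thresholds.

If $u^*<2\theta_1$, then $V\le2H\rho/T$. The benchmark for the whole interval is then $O(\rho)$.

Otherwise, let $i$ be the highest tier with $u^*\ge2\theta_i$. Then $V=O(\rho\theta_i)$. For $i<q$ this follows from $u^*<2\rho\theta_i$, and for $i=q$ it follows from $u^*\le1\le\lambda^{-Y}\rho\theta_q$. Higher tiers have never had a candidate, because the population only grows.

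Discard the first two election lengths of tier $i$, and any partial frames. Their benchmark is $O(\rho\ln^2T)$. Afterwards, $A_i$ was elected by the current population. Noncandidates contribute at most $2H\lambda\theta_i\le\delta V$ to an allocation. Candidate weights lie between $(1-\delta)^2u_e$ and $(1+\delta)u_e$. Therefore,

$$u(A_i)\ge(1-\delta)^4V.$$

In a data slot of type $j\le i$, all of $A_i$ is requested. Each tier holds an allocation, so node $s$ receives at most $(i-j+1)m_s$ requests. Each is served with probability at least $1/(i-j+1)$. By (1), the lane's conditional expected reward per frame is at least

$$F\alpha_q\sum_{j=1}^i\frac{\gamma_{j-1}}{i-j+1}\,u(A_i)=F\alpha_q\,u(A_i)\ge(F+q)\,\alpha_q(1-\delta)^5V.$$

A frame has $Y(F+q)$ slots, and at least $(1-\delta)Y$ lanes are clean. Summing over them covers $\alpha V$ per slot, apart from the $O(\rho\ln^2T)$ already discarded. □

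## 6. Discussion

Theorems 1–3 give Table 1. Since $1/3<1/2\le1/2$ and $24/55<1/2<12/23$, they determine the exponent for the benchmark of DELOFF.

**Corollary 1.** *Fix a network in which at least three UAVs may use one helper terminal. Under the failure rule, $\mathcal R^*_{1/2}(T)=T^{1/3}$ up to logarithmic factors. If at least four may use it and demands are equal, then under the dropping rule $\mathcal R^*_{1/2}(T)=T^{1/4}$ up to logarithmic factors.*

(1) **Swarm size.** Three UAVs are needed for the first statement. If the network consists of two UAVs and one terminal, alternating slots gives bounded regret for $\alpha=1/2$.

(2) **Reward gaps.** Our results do not contradict the bound of [1], which concerns a fixed swarm with a known gap and assistance from the nodes. They do limit its extension to late arrivals. In Theorem 1, the positive means and their differences are all at least $g=u_1=\Theta(B^{1-k})$. Regret $\Omega(g^{-1/(k-1)})$ occurs within a time polynomial in $1/g$. For $\alpha=1/2$ under the failure rule, this excludes every bound $g^{-\beta}\operatorname{polylog}T$ with $\beta<1/2$.

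(3) **Control messages.** Theorem 1 allows a UAV to learn the whole past whenever its link succeeds. Under either overload rule, control messages that are lost together with the task packets therefore cannot improve the exponent.

(4) **Computation.** The algorithms enumerate circuits and solve assignment problems exactly. Their constants and running times can be exponential in $H$. They establish the rates for a fixed network and are not intended as practical protocols.

## 7. Conclusions

With late arrivals, reward-only feedback and enough UAVs sharing a terminal, no positive fraction of the optimum can be guaranteed at all times with polylogarithmic regret. Lowering the fraction improves the exponent only in discrete steps. We determined every step under the failure rule, and every step away from its endpoints under the dropping rule. Those endpoints, the logarithmic factors, the best dependence on network size, and the effect of departures are not settled here.
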